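# The Price of Asynchrony for Averaged Operators and Distributed Primal-Dual Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a synchronous algorithm that iterates an averaged operator, and its asynchronous version, in which only a random set of agents is updated at each step. We determine how their speeds compare, problem by problem. If the first halves its error in $H$ iterations and each agent is active with probability $p$, the second needs $\Theta(H/p)$ iterations. With unequal probabilities it needs $O((H+\eta^2H^2)/p_{\min})$ iterations, where $\eta=1-p_{\min}/p_{\max}$. This bound is sharp for the Distributed Asynchronous Primal Dual algorithm of Bianchi, Hachem and Iutzeler: making some agents twice as fast can square its running time. A local relaxation removes the quadratic term, and the upper bound tolerates bounded delays.**

***Index Terms*—Distributed optimization, Averaged operators, Coordinate descent, Convergence rates.**

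## I. Introduction

Let $N$ agents, linked by a connected graph without self loops, cooperate to solve

$$\inf_{x\in\mathcal X}\ \sum_{n=1}^N f_n(x)+g_n(x) \tag{1}$$

over a Euclidean space $\mathcal X$. Only agent $n$ knows $f_n$ and $g_n$.

**Assumption 1.** Each $f_n$ is convex with an $L$-Lipschitz gradient. Each $g_n$ is proper, convex and lower semi-continuous. The infimum is attained, and $\bigcap_n\operatorname{ri}\operatorname{dom}g_n\neq\emptyset$.

Bianchi, Hachem and Iutzeler [1], [2] solve (1) by a synchronous method, ADMM+, which iterates an averaged operator $\mathsf T$. Their asynchronous method, DAPD, updates only the coordinates of randomly selected agents. It converges almost surely, as does the random coordinate version of any averaged operator with a fixed point [1], [3], [4]. This principle does not say how much of the synchronous speed survives.

For strict contractions, linear rates are known [5], [6], and the worst-case complexity over this class is essentially unaffected by randomization and moderate delays [7], [8]. Under an error bound, linear rates are known for randomized primal-dual methods [9], [10]. For the asynchronous ADMM with quadratic costs, the mean-square rate can be studied through a Kronecker-lifted matrix [11].

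The contraction and error-bound arguments measure the progress made in one step. Primal-dual methods can be much faster than this suggests, because an error may cross the network almost undamped before it is absorbed. On a ring, for instance, the tuned synchronous ADMM has rate $1-\Theta(1/N)$, against $1-\Theta(1/N^2)$ for diffusion [12], [13]. If we only know that the synchronous method halves its error in $H$ iterations, one-step arguments give an asynchronous halving time of order $H^2/p_{\min}$.

In this paper we compare the two algorithms directly. Let $H_\xi$ be the asynchronous halving time, and let $p_{\min},p_{\max}$ be the extreme activation probabilities. Put

$$\eta=1-p_{\min}/p_{\max},\qquad \Phi(t)=t+\eta^2t^2 .$$

For every averaged operator, linear or not, we prove

$$p_{\min}H_\xi\le C\,\Phi(H),\qquad H\le C\,\Phi(p_{\max}H_\xi), \tag{2}$$

where $C$ depends only on the averaging constant. With equal probabilities, both algorithms therefore need the same number of updates per agent, up to a constant. DAPD attains both quadratic terms. To our knowledge, neither this comparison nor its sharpness was known.

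Following a stochastic iteration by a deterministic one is a standard device; see [14] for residual bounds obtained this way. We bound the gap between two trajectories by the progress that one of them makes, in the spirit of Haraux's argument for damped wave equations [15].

Section II states the problem. Section III compares the random iteration with its mean, and Section IV proves (2). Section V applies the results to DAPD, and Section VI proves sharpness.

## II. Asynchronous Fixed Point Problem

Let $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_J$ be a product of Euclidean spaces, with $\|\zeta\|^2=\sum_j\|\zeta_j\|^2$. Let $\mathsf T:\mathcal H\to\mathcal H$ and $\mathsf S=\mathsf I-\mathsf T$.

**Assumption 2.** $\mathsf T\ne\mathsf I$ has a fixed point, and for some $\nu\in(0,1]$ and all $\zeta,\zeta'$,

$$2\langle\zeta-\zeta',\mathsf S\zeta-\mathsf S\zeta'\rangle\ge(1+\nu)\|\mathsf S\zeta-\mathsf S\zeta'\|^2. \tag{3}$$

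An $\alpha$-averaged operator satisfies (3) with $\nu=\min(1,(1-\alpha)/\alpha)$. Under (3), $\mathsf T$ is nonexpansive and $\mathsf S$ is $2$-Lipschitz. The letter $C$ denotes constants that depend only on $\nu$.

**Assumption 3.** The selection sequence $(\xi^k)$ is i.i.d. in $[0,1]^J$, and $p_j=\mathbb E\xi^1_j>0$ for all $j$.

With products taken block by block, the randomized iteration is

$$\zeta^{k+1}=\zeta^k-\xi^{k+1}\mathsf S\zeta^k, \tag{4}$$

from a deterministic $\zeta^0$. Selections in $\{0,1\}^J$ give the coordinate descent of [1], and fractional values allow relaxation. The entries of $\xi^k$ may be arbitrarily correlated.

Define

$$\|\zeta\|_p^2=\sum_j\frac{\|\zeta_j\|^2}{p_j},\qquad D_p(\zeta)=\min_{\zeta^\star\in\operatorname{fix}\mathsf T}\|\zeta-\zeta^\star\|_p^2,$$

and write $D$ when $p=\mathbf 1$. Since $\mathbb E\xi_j^2\le p_j$, expanding the square and using (3) gives the inequality behind [3], [4]:

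$$\mathbb E\big[\|\zeta^{k+1}-\zeta^\star\|_p^2\,\big|\,\zeta^k\big]\le\|\zeta^k-\zeta^\star\|_p^2-\nu\|\mathsf S\zeta^k\|^2 . \tag{5}$$

Taking $\zeta^\star$ closest to $\zeta^k$ shows that $D_p$ obeys the same inequality.

**Definition.** The *half-life* $H_\xi$ is the least $k\ge1$ such that $\mathbb ED_p(\zeta^k)\le D_p(\zeta^0)/4$ for every $\zeta^0$, or $\infty$ if there is none. We write $H$ for the half-life of the synchronous iteration ($\xi\equiv\mathbf 1$), and $H_p$ for that of the *mean iteration* ($\xi\equiv p$).

By the Markov property, $m$ half-lives divide $\mathbb ED_p$ by at least $4^m$. Problems without a finite global half-life are treated in Section IV-C.

## III. Randomized Coordinate Descent and Its Mean

### A. General operators

Let $(\bar\zeta^k)$ be the mean iteration started at $\zeta^0$.

**Theorem 1.** *Under Assumptions 2–3, for every $\zeta^0$ and $k$,*

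$$\nu\,\mathbb E\|\zeta^k-\bar\zeta^k\|_p^2\le D_p(\zeta^0)-\max\{\mathbb ED_p(\zeta^k),\,D_p(\bar\zeta^k)\}. \tag{6}$$

*Consequently, each of $H_\xi$ and $H_p$ is at most $2\lceil4/\nu\rceil$ times the other.*

*Proof:* Put $e^k=\zeta^k-\bar\zeta^k$, $r=\mathsf S\zeta^k$, $\bar r=\mathsf S\bar\zeta^k$ and $s_j=1-p_j$. From $\operatorname{Var}\xi_j\le p_js_j$ and (3),

$$\mathbb E\big[\|e^{k+1}\|_p^2\,\big|\,\zeta^k\big]\le\|e^k\|_p^2+\sum_j\Big[s_j\|r_j\|^2-(s_j+\nu)\|r_j-\bar r_j\|^2\Big].$$

The bracket is at most $\|r_j\|^2$. By (5), $\mathbb E[\nu\|e^k\|_p^2+D_p(\zeta^k)]$ is therefore nonincreasing.

Maximizing over $r_j$ shows that the bracket is also at most $s_j(s_j+\nu)\|\bar r_j\|^2/\nu$. Moreover, (3) gives

$$D_p(\bar\zeta^{k+1})\le D_p(\bar\zeta^k)-\sum_j(s_j+\nu)\|\bar r_j\|^2 .$$

Hence $\nu\mathbb E\|e^k\|_p^2+D_p(\bar\zeta^k)$ is nonincreasing too. This proves (6).

For $D_p(\zeta^0)>0$, let $a^2=\mathbb ED_p(\zeta^k)/D_p(\zeta^0)$ and $b^2=D_p(\bar\zeta^k)/D_p(\zeta^0)$. Distance to a set is $1$-Lipschitz, so (6) implies

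$$\max(a,b)^2+\nu(a-b)^2\le1 .$$

Take $k=2H_p$, so that $b\le1/4$. If $a>2^{-1/4}$, then $a-b\ge0.7a$ and $a^2\le(1+0.49\nu)^{-1}\le2^{-\nu/2}$. Thus $a\le2^{-\nu/4}$ in all cases. Repeating this $\lceil4/\nu\rceil$ times bounds $H_\xi$. Exchanging $a$ and $b$ bounds $H_p$. ∎

Up to a constant factor, the law of the selection thus matters only through its mean.

### B. Affine operators

Suppose $\mathsf T$ is affine, as it is for quadratic costs, and place the origin at a fixed point. The linear map $\mathsf I-p\mathsf S$ is nonexpansive for $\|\cdot\|_p$, so it preserves the orthogonal complement of $\operatorname{fix}\mathsf T$. Let $A$ be its restriction to that complement. By (5), $A$ has no eigenvalue of modulus one.

**Corollary 1.** *Let $\Gamma=\max_{|z|=1}\|(z-A)^{-1}\|_p$. Then $\Gamma/2\le H_p\le9\Gamma$, and hence $\Gamma/C\le H_\xi\le C\Gamma$.*

*Proof:* We have $\Gamma\le\sum_k\|A^k\|_p\le2H_p$. Also $\Gamma\ge1$, because $z(z-A)^{-1}$ has mean $\mathsf I$ on the circle.

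The converse is a discrete form of an argument of Wei [16]. Set $\chi_k=\min(k,2m-k)$ for $0\le k\le2m$, and $u_k=\chi_kA^ku$. Then $u_{k+1}-Au_k=\pm A^{k+1}u$ for $k<2m$. Parseval's identity gives

$$\tfrac23m^3\|A^{2m}u\|_p^2\le\sum_k\|u_k\|_p^2\le2m\Gamma^2\|u\|_p^2 .$$

Take $m=\lceil2\sqrt3\,\Gamma\rceil$, and then apply Theorem 1. ∎

## IV. The Price of Asynchrony

### A. A comparison inequality

We now allow outdated information, following the model of [6], [8]. The update becomes

$$\zeta^{k+1}=\zeta^k-\xi^{k+1}r^k,\qquad r^k=\mathsf S\hat\zeta^k,\qquad\hat\zeta^k_j=\zeta_j^{\max(k-b_j^k,\,0)} . \tag{7}$$

**Assumption 4.** For some filtration $(\mathcal F_k)$, the selection $\xi^k$ and the delays $b_j^k\in\{0,\dots,B\}$ are $\mathcal F_k$-measurable, and $\xi^{k+1}$ is independent of $\mathcal F_k$. Moreover, $p_{\max}B\le\nu^2/80$.

Iteration (4) is the case $B=0$. Put $r^k=0$ for $k<0$, and

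$$\gamma_k^2=\mathbb E\|r^k\|^2,\qquad\delta_k^2=4p_{\max}\sum_{i=k-B}^{k-1}\gamma_i^2 .$$

We have $\|\zeta_j^k-\hat\zeta_j^k\|\le\sum_{i=k-B}^{k-1}\xi_j^{i+1}\|r_j^i\|$. Split $\xi_j$ as $p_j+(\xi_j-p_j)$. By Cauchy–Schwarz and the orthogonality of martingale increments, this sum has second moment at most $2(p_j^2B+p_j)\sum_i\mathbb E\|r_j^i\|^2$. Therefore $\mathbb E\|\zeta^k-\hat\zeta^k\|^2\le\delta_k^2$.

Repeating the proof of (5), with (3) applied at $\hat\zeta^k$, gives

$$\mathbb ED_p(\zeta^{k+1})-\mathbb ED_p(\zeta^k)\le-\nu\gamma_k^2+2\gamma_k\delta_k\le-\tfrac{3\nu}4\gamma_k^2+\tfrac4\nu\delta_k^2 .$$

As is usual with delays, we add a memory term:

$$W_k=\mathbb ED_p(\zeta^k)+\frac{20p_{\max}}\nu\sum_{i=k-B}^{k-1}(i-k+B+1)\gamma_i^2 .$$

The increment of this term is $(20p_{\max}B\gamma_k^2-5\delta_k^2)/\nu$. Assumption 4 then yields

$$W_k-W_{k+1}\ge\tfrac\nu2\gamma_k^2+\tfrac1\nu\delta_k^2, \tag{8}$$

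$$0\le W_k-\mathbb ED_p(\zeta^k)\le\tfrac{5B}\nu\delta_k^2\le\tfrac\nu4\sum_{i=k-B}^{k-1}\gamma_i^2 . \tag{9}$$

The next lemma transfers progress from one selection law to another.

**Lemma 1.** *Let Assumptions 2–4 hold. Let $\xi'$ be a second selection sequence, independent of everything else, with mean $q$ satisfying $q_j\le p_j\le2q_j$. Fix an integer $K\ge\max(B,1)$ and set*

$$\kappa=\max_j\frac{(p_j-q_j)^2}{q_j},\qquad Q=\frac{73(1+\kappa K)}{\nu^2}.$$

*For a given $k$, let $(y^i)_{i\ge k}$ follow (4) with selections $\xi'$ from $y^k=\zeta^k$. Then*

$$(Q+1)W_{k+K}\le QW_k+2\,\mathbb ED_p(y^{k+K}). \tag{10}$$

*If $K$ steps driven by $\xi'$ divide $\mathbb ED_q$ by at least $8$ from every starting point, then for all $k$,*

$$\mathbb ED_p(\zeta^k)\le2e^{-k/t}D_p(\zeta^0),\qquad t=2(Q+1)K. \tag{11}$$

*Proof:* At time $i\ge k$, put $e=\zeta^i-y^i$, $w=r^i-\mathsf Sy^i$ and $\epsilon_i^2=\mathbb E\|e\|_q^2$. The next value of $e$ is

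$$e-\xi'w-(\xi-\xi')r^i .$$

We expand its squared $q$-norm and take the expectation given the past.

The linear term is at most $-2\langle e,w\rangle+2\sqrt\kappa\,\|e\|_q\|r^i\|$. Applying (3) to $\hat\zeta^i$ and $y^i$ gives

$$-2\langle e,w\rangle\le-(1+\tfrac\nu2)\|w\|^2+\tfrac2\nu\|\zeta^i-\hat\zeta^i\|^2 .$$

For the quadratic term, use $\mathbb E\xi_j'^2\le q_j$ and $\mathbb E(\xi_j-\xi_j')^2\le p_j+q_j\le3q_j$. By Young's inequality, this term is at most

$$(1+\tfrac\nu2)\|w\|^2+3(1+\tfrac2\nu)\|r^i\|^2 .$$

The terms in $w$ cancel, and we obtain

$$\epsilon_{i+1}^2\le\epsilon_i^2+2\sqrt\kappa\,\epsilon_i\gamma_i+\tfrac9\nu\gamma_i^2+\tfrac2\nu\delta_i^2 .$$

Let $\Delta=W_k-W_{k+K}$ and $\epsilon=\max_{k\le i\le k+K}\epsilon_i$. Summing from $\epsilon_k=0$ and using (8) gives

$$\epsilon^2\le2\epsilon\sqrt{2\kappa K\Delta/\nu}+18\Delta/\nu^2,\qquad\text{so}\qquad\epsilon^2\le36\nu^{-2}(1+\kappa K)\Delta .$$

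Since $\|\cdot\|_p\le\|\cdot\|_q$, we have $\mathbb ED_p(\zeta^{k+K})\le2\mathbb ED_p(y^{k+K})+2\epsilon^2$. Since $K\ge B$, (8) and (9) bound the memory term of $W_{k+K}$ by $\Delta/2$. Adding these bounds proves (10).

Under the last hypothesis, $D_p\le D_q\le2D_p$ gives $2\mathbb ED_p(y^{k+K})\le W_k/2$. Hence $W_{k+K}\le(1-\frac1{2(Q+1)})W_k$. As $W$ is nonincreasing and $W_0=D_p(\zeta^0)$, (11) follows. ∎

### B. Main result

The synchronous algorithm enters through the *lazy law* of rate $\bar q$, which selects $\mathbf 1$ with probability $\bar q$ and $0$ otherwise. In $K$ steps it maps $\zeta$ to $\mathsf T^Z\zeta$, where $Z$ is binomial with parameters $(K,\bar q)$.

For an integer $h\ge1$ and $K=\lceil20h/\bar q\rceil$, Chebyshev's inequality gives $\mathbb P[Z<2h]\le1/16$. Since $D(\mathsf T^i\zeta)$ is nonincreasing in $i$,

$$\mathbb ED(\mathsf T^Z\zeta)\le D(\mathsf T^{2h}\zeta)+D(\zeta)/16 . \tag{12}$$

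**Theorem 2.** *Let Assumptions 2–3 hold.*

*i) If $H<\infty$, then under Assumption 4 the iteration (7) satisfies*

$$\mathbb ED_p(\zeta^k)\le2\exp\Big(-\frac{p_{\min}\,k}{C\,\Phi(H)}\Big)D_p(\zeta^0).$$

*In particular, $p_{\min}H_\xi\le C\Phi(H)$.*

*ii) If $H_\xi<\infty$, then $H\le C\Phi(p_{\max}H_\xi)$.*

*Proof: The case $\eta\le1/2$.* For i), apply Lemma 1 with $\xi'$ lazy of rate $p_{\min}$ and $K=\lceil20H/p_{\min}\rceil\ge B$. By (12), $K$ steps of $\xi'$ divide $\mathbb ED$ by at least $8$. Also $\kappa\le4\eta^2p_{\min}$, so $\kappa K\le84\eta^2H$. Thus (11) holds with $t\le C\Phi(H)/p_{\min}$.

For ii), exchange the roles. The main iteration is lazy of rate $p_{\max}$ and has no delays. The second sequence is $\xi$, and $K=2H_\xi$. Now $\kappa\le2\eta^2p_{\max}$, so (11) holds with $p_{\max}t\le C\Phi(p_{\max}H_\xi)$.

Take $k=\lceil3t\rceil$. With probability at least $1/2$, the lazy iteration has applied $\mathsf T$ at most $h=\lfloor2kp_{\max}\rfloor$ times by time $k$. Hence $D(\mathsf T^h\zeta)\le4e^{-3}D(\zeta)\le D(\zeta)/4$ for all $\zeta$. As $D\not\equiv0$, we have $h\ge1$, and so $H\le h\le8p_{\max}t$.

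*The case $\eta>1/2$.* Here $\Phi(t)\ge t^2/4$, and the classical error-bound argument suffices. Nonexpansiveness gives $\|\zeta-\mathsf T^H\zeta\|\le H\|\mathsf S\zeta\|$, hence $D(\zeta)\le4H^2\|\mathsf S\zeta\|^2$. Since $\mathsf S$ is $2$-Lipschitz,

$$\mathbb ED_p(\zeta^k)\le4H^2p_{\min}^{-1}(2\gamma_k^2+8\delta_k^2).$$

With (8) and (9), this gives $W_k\le33H^2(\nu p_{\min})^{-1}(W_k-W_{k+1})$, which proves i).

The same reasoning applies to the mean map, which is nonexpansive for $\|\cdot\|_p$ by (3). It gives

$$D(\zeta)\le p_{\max}D_p(\zeta)\le4p_{\max}^2H_p^2\|\mathsf S\zeta\|^2 .$$

By (5), $D(\mathsf T\zeta)\le(1-1/t)D(\zeta)$ with $t=4p_{\max}^2H_p^2/\nu$. Necessarily $t\ge1$, so $H\le3t$. Theorem 1 completes ii). ∎

**Corollary 2.** *If all $p_j$ equal $\bar p$, then*

$$H/C\le\bar p\,H_\xi\le CH .$$

*For arbitrary $p$ and an arbitrary delay bound $B$, replace $\xi_j$ by $\theta\xi_j/p_j$, where $\theta=\min(p_{\min},\nu^2/(80B))$. Then*

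$$\mathbb ED(\zeta^k)\le2\exp\Big(-\frac{k}{C(p_{\min}^{-1}+B)H}\Big)D(\zeta^0).$$

*Proof:* In both cases $\eta=0$. In the second, the new selection has mean $\theta\mathbf 1$ and meets the bound in Assumption 4. ∎

This balancing need not be exact. By Theorem 2, a remaining imbalance $\eta=O(H^{-1/2})$ costs only a constant factor.

### C. Local and sublinear rates

Let $\mathcal B$ be a closed ball of radius $R$ about a fixed point $\zeta^\star$, and let $\zeta^0\in\mathcal B$. Note that $\mathsf T\mathcal B\subset\mathcal B$. Let $\Omega_k$ be the event that $\zeta^0,\dots,\zeta^k\in\mathcal B$, and put $u_k=\mathbb E[D(\zeta^k)1_{\Omega_k}]$.

**Theorem 3.** *Consider (4) under Assumptions 2–3, with all $p_j=\bar p$. Then $\mathbb P[\bigcap_k\Omega_k]\ge1-\|\zeta^0-\zeta^\star\|^2/R^2$, and the following hold.*

*i) If $D(\mathsf T^h\zeta)\le D(\zeta)/4$ on $\mathcal B$ for some integer $h\ge1$, then $u_k\le2e^{-\bar pk/(Ch)}u_0$.*

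*ii) If $D(\mathsf T^k\zeta)\le\Lambda k^{-s}$ on $\mathcal B$ for all $k\ge1$, where $s>0$, then $u_k\le C_s(\Lambda+u_0)(\bar pk)^{-s}$. The constant $C_s$ depends only on $\nu$ and $s$.*

*Proof:* The probability bound is the maximal inequality for the supermartingale (5). The sequence $u_k$ is nonincreasing, also by (5).

Apply (10) conditionally on the past at time $k$, with $\xi'$ lazy of rate $\bar p$, so that $Q=73/\nu^2$. For any integer $h\ge1$ and $K=\lceil20h/\bar p\rceil$, (12) gives

$$(Q+1)u_{k+K}\le(Q+\tfrac18)u_k+2\,\mathbb E[D(\mathsf T^{2h}\zeta^k)1_{\Omega_k}].$$

In case i), the right side is at most $(Q+\frac14)u_k$, and the claim follows.

In case ii), iterate this inequality $m$ times, with $m$ large enough in terms of $\nu$ and $s$, to get

$$u_{k+mK}\le2^{-s-1}u_k+3\Lambda h^{-s}.$$

Set $k_0=0$ and $k_{i+1}=k_i+m\lceil20\cdot2^i/\bar p\rceil$. The numbers $v_i=2^{si}u_{k_i}$ satisfy $v_{i+1}\le v_i/2+3\cdot2^s\Lambda$, so $v_i\le u_0+6\cdot2^s\Lambda$. For $k_i\le k<k_{i+1}$ we have $u_k\le2^{-si}v_i$ and $\bar pk\le42m2^i$, which proves ii). ∎

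## V. The Distributed Asynchronous Primal Dual Algorithm

We return to (1). Let $d_n$ be the degree of agent $n$, write $m\sim n$ for neighbors, and choose $\tau,\rho>0$ with $\tau^{-1}-\rho^{-1}>L/2$.

In DAPD, agent $n$ holds an estimate $x_n$ and multipliers $\lambda_{\{n,m\}}(n)$. We use the equivalent variables $a_{nm}=x_n+\rho\lambda_{\{n,m\}}(n)$, and view $a_{nm}$ as a message from $n$ to $m$.

**DAPD Algorithm.** Each active agent $n$ computes

$$x_n^+=\operatorname{prox}_{\tau g_n/d_n}\Big(\big(1-\tfrac\tau\rho\big)x_n-\tfrac\tau{d_n}\nabla f_n(x_n)+\tfrac\tau{\rho d_n}\sum_{m\sim n}a_{mn}\Big),$$

$$a_{nm}^+=\tfrac12a_{nm}+\tfrac12(2x_n^+-a_{mn})\qquad\text{for all }m\sim n .$$

The other agents keep their variables. (The neighbors' multipliers carry the plus sign of [2]; the conference version [1] prints a minus sign.)

Let $\zeta_n=(x_n,(a_{nm})_{m\sim n})$. The map $\mathsf T$ that updates all agents is one step of ADMM+. Equip the state space with the norm

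$$\|\zeta\|^2=\sum_n\Big(\beta_n\|x_n\|^2+\rho^{-1}\sum_{m\sim n}\|a_{nm}\|^2\Big),\qquad\beta_n=d_n(\tau^{-1}-\rho^{-1}).$$

This is the Vũ–Condat metric [17], [18] in the new variables. By [2, Lemma 2], under Assumption 1, $\mathsf T$ is averaged in this metric and satisfies (3) with

$$\nu=1-\frac{L}{2(\tau^{-1}-\rho^{-1})}.$$

Fixed points exist, and at each of them all $x_n$ equal one minimizer $x^\star$ of (1) [2]. The agents' blocks are orthogonal, so Corollary 2 applies.

**Corollary 3.** *Let Assumption 1 hold. Let the active sets be i.i.d., with agent $n$ active with probability $p_n>0$. Suppose ADMM+ has half-life $H$, and each active agent takes the fraction $p_{\min}/p_n$ of its DAPD step. Then the asynchronous half-life lies between $H/(Cp_{\min})$ and $CH/p_{\min}$, and*

$$\mathbb E\min_{x^\star}\sum_n\beta_n\|x_n^k-x^\star\|^2\le2e^{-p_{\min}k/(CH)}D(\zeta^0).$$

*When the $p_n$ are equal, this is the unmodified DAPD.*

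For example, suppose a function $\mathcal L$ satisfies $D\le\mathcal L\le cD$ and $\mathcal L\circ\mathsf T\le(1-\delta)\mathcal L$. Then $H\le\lceil\delta^{-1}\log4c\rceil$. Any such synchronous Lyapunov function now gives an asynchronous rate, whether or not it separates across agents.

## VI. Illustration on a Line Network

We now show that DAPD attains both quadratic terms in (2). The example is a discrete string with one damper, whose decay depends on the ratio of the two travel times; see [19] for this effect in the continuous string.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\ell,m\ge1$ be integers and $\bar p\in(0,1]$. There are two instances of DAPD, with $\mathcal X=\mathbb R$ and $\nu=1$, on lines of at most $3\ell m+1$ agents. Their activation probabilities take the two values $\bar p$ and $\bar p\,\ell/(\ell+1)$. For every selection law with these marginals,*

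*i) in the first instance, $H\le C\ell^2m$ and $\bar pH_\xi\ge\ell^2m^2/C$;*

*ii) in the second, $\bar pH_\xi\le C\ell^2m$ and $H\ge\ell^2m^2/C$.*

Here $\eta=1/(\ell+1)$ and $\Phi(\ell^2m)\le2\ell^2m^2$. So (2) is sharp throughout the range where its quadratic term dominates.

*The network.* A central agent has cost $g_0(x)=2\ell x^2$. Two arms of $M_1,M_2\in[M,2M]$ agents are attached to it. All other costs are zero. Take $\rho=1$ and, for now, $\tau=1$.

The messages then evolve on their own, by $\mathsf T=(\mathsf I+\mathsf R)/2$, where $(\mathsf Ra)_{nm}=2x_n^+-a_{mn}$. List the $2M_i$ messages of arm $i$ in order, from the center outwards and then back. The map $\mathsf R$ shifts each list by one place. If $u_1,u_2$ are the last entries, the new first entries are

$$b_i=sy-u_i,\qquad y=u_1+u_2,\qquad s=\frac1{2\ell+1}.$$

Hence $|b|^2=|u|^2-2s(1-s)|y|^2$, so $\mathsf R$ is nonexpansive. At a fixed point each list is constant and $b=u$, which forces $u=0$. Thus $\operatorname{fix}\mathsf T=\{0\}$.

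Let $p_c\in[\bar p/2,\bar p]$ be the activation probability of the sender of entry $c$. Let $\Theta_i$ be the sum of $1/p_c$ over list $i$, and let $A=\mathsf I-p\mathsf S$.

**Lemma 2.** *a) If $|\Theta_1-\Theta_2|\le1/\bar p$, then $\|A^k\|_p>1/2$ for all $k\le M^2/(4\bar p)$.*

*b) If $|(\ell+1)\Theta_1-\ell\Theta_2|\le1/\bar p$, then $\|A^k\|_p\le1/4$ for all $k\ge C\ell M/\bar p$.*

*Proof:* Complex vectors may be used, since they give the same operator norms.

a) We construct an oscillation that the center does not see. In list $i$, put $\varphi_c=\pi/(p_c\Theta_i)$ and

$$v_c=(-1)^i\exp\big(-\mathrm i(\varphi_1+\dots+\varphi_c)\big).$$

The two last entries cancel, so $(\mathsf Rv)_c=e^{\mathrm i\varphi_c}v_c$ for every $c$. Let $z=1+\mathrm i\pi/(2\Theta_1)$. Since $\Theta_i\ge2M/\bar p$,

$$|(Av-zv)_c|\le\frac{p_c\varphi_c^2}4+\frac\pi2\Big|\frac1{\Theta_1}-\frac1{\Theta_2}\Big|\le\frac{(\pi^2+\pi)\bar p}{8M^2}\le\frac{1.7\,\bar p}{M^2}|v_c| .$$

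As $|z|\ge1$ and $\|A\|_p\le1$, we get $\|A^{k+1}v\|_p\ge\|A^kv\|_p-1.7\,\bar pM^{-2}\|v\|_p$. This proves a).

b) By Corollary 1, it suffices to show $\Gamma\le C\ell M/\bar p$. Let $z=e^{\mathrm i\omega}$ with $|\omega|\le\pi$, and let $(z-A)v=w$. Entry by entry,

$$v_c=\phi_c\Big((\mathsf Rv)_c+\frac{2w_c}{p_c}\Big),\qquad\phi_c=\frac{p_c/2}{z-1+p_c/2}.$$

Here $\phi_c=\mathbb Ez^{-X_c}$ for a geometric variable $X_c$ with mean $2/p_c$ and variance $\sigma_c^2\ge2/\bar p^2$. Direct computation gives $|\phi_c|^{-2}=1+\sigma_c^2|z-1|^2$.

Let $\Pi_i=\prod\phi_c$ and $\Sigma_i=\sum\sigma_c^2$, both over list $i$. Using $|z-1|\ge2|\omega|/\pi$, and Taylor's formula for a sum of independent $X_c$, we obtain

$$|\Pi_i|^{-2}\ge1+\frac{4\omega^2\Sigma_i}{\pi^2},\qquad|\Pi_i-e^{-2\mathrm i\omega\Theta_i}|\le\frac{\omega^2\Sigma_i}2 . \tag{13}$$

Let $u,y,b$ refer to the vector $v$, and put $F=\sum_c2|w_c|/p_c$. Solving along each list gives

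$$u_i=\Pi_ib_i+F_i,\qquad|F_1|+|F_2|\le F,\qquad\max_c|v_c|\le|u|+F .$$

We claim that $\delta s|u|\le F$ for a small absolute constant $\delta>0$. Otherwise, normalize so that $|u|=1$ and $F<\delta s$. Then

$$1\le|b|+F\le1-s(1-s)|y|^2+\delta s,$$

so $|y|^2\le3\delta/2$. For small $\delta$, both $|u_i|$ are therefore at least $1/2$.

The identity $(1+\Pi_i)u_i=s\Pi_iy+F_i$ now gives $\Pi_i=-1+O(s\sqrt\delta)$, with an absolute implied constant. By (13),

$$\omega^2\Sigma_i=O(s\sqrt\delta),\qquad e^{-2\mathrm i\omega\Theta_i}=-1+O(s\sqrt\delta).$$

Raise these two unit complex numbers to the powers $\ell+1$ and $-\ell$, and multiply. Since $2\ell+1=1/s$ is odd,

$$e^{-2\mathrm i\omega((\ell+1)\Theta_1-\ell\Theta_2)}=-1+O(\sqrt\delta).$$

But the exponent has modulus at most $2|\omega|/\bar p\le2|\omega|\sqrt{\Sigma_1}=O(\delta^{1/4})$. This is a contradiction for small $\delta$, and the claim follows.

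Thus $\max_c|v_c|\le C\ell F$. There are at most $8M$ entries, so Cauchy–Schwarz gives $\|v\|_p\le C\ell M\|w\|_p/\bar p$. ∎

*Proof of Theorem 4:* Take $M=\ell m$. The synchronous iteration is the case of Lemma 2 in which $\bar p$ and all $p_c$ equal $1$.

For i), let $M_1=\ell m$ and $M_2=(\ell+1)m$. The synchronous iteration falls under b). Give arm 2 the probability $\bar p$, and all other agents $\bar p\,\ell/(\ell+1)$. Then $\Theta_2-\Theta_1=1/(\ell\bar p)$, so the mean iteration falls under a).

For ii), let $M_1=M_2=M$. The synchronous iteration falls under a). Give arm 2 the probability $\bar p\,\ell/(\ell+1)$, and all other agents $\bar p$. Then $(\ell+1)\Theta_1-\ell\Theta_2=1/\bar p$, so the mean iteration falls under b).

It remains to meet the strict stepsize condition, which here reads $\tau<1$. In the coordinates $(\sqrt{\beta_n}x_n,a_{nm})$, the mean matrix tends to $\operatorname{diag}(1-p_n)\oplus A$ as $\tau\uparrow1$. The powers of the first block have norm below $1/2$ after $\lceil2/\bar p\rceil$ steps.

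The half-life bounds thus amount to finitely many strict comparisons between norms of matrix powers and $1/2$. They persist for $\tau$ close to $1$, as does $\operatorname{fix}\mathsf T=\{0\}$. Theorem 1, with $\nu=1$, converts the bounds on $H_p$ into bounds on $H_\xi$. ∎

For $\ell=1$, the first instance is a line of $N=3m+1$ agents. With a common probability $\bar p/2$, DAPD halves its error in $O(N/\bar p)$ iterations, by Corollary 3. Doubling the probabilities on the long arm raises this to $\Omega(N^2/\bar p)$. Consequently, no analysis that uses only a lower bound on the activation probabilities can prove the rate in Corollary 2.

## VII. Conclusion

For every averaged operator, i.i.d. coordinate updates with equal frequencies preserve the synchronous half-life up to a constant factor. Unequal frequencies can square it or reduce it to its square root, within the sharp limits (2), and a local relaxation restores the synchronous speed. The results do not cover selections with memory, or delays that depend on the block being selected.

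## References

[1] P. Bianchi, W. Hachem, and F. Iutzeler, "A stochastic primal-dual algorithm for distributed asynchronous composite optimization," in *IEEE GlobalSIP*, 2014.

[2] P. Bianchi, W. Hachem, and F. Iutzeler, "A coordinate descent primal-dual algorithm and application to distributed asynchronous optimization," *IEEE Trans. Automatic Control*, vol. 61, 2016. arXiv:1407.0898.

[3] F. Iutzeler, P. Bianchi, P. Ciblat, and W. Hachem, "Asynchronous distributed optimization using a randomized alternating direction method of multipliers," in *IEEE CDC*, 2013.

[4] P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping," *SIAM J. Optim.*, vol. 25, 2015.

[5] P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping II: mean-square and linear convergence," *Math. Program.*, vol. 174, 2019.

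[6] Z. Peng, Y. Xu, M. Yan, and W. Yin, "ARock: an algorithmic framework for asynchronous parallel coordinate updates," *SIAM J. Sci. Comput.*, vol. 38, 2016.

[7] R. Hannah and W. Yin, "More iterations per second, same quality: why asynchronous algorithms may drastically outperform traditional ones," arXiv:1708.05136, 2017.

[8] H. R. Feyzmahdavian and M. Johansson, "Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees," *J. Mach. Learn. Res.*, vol. 24, 2023.

[9] P. Latafat, N. M. Freris, and P. Patrinos, "A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization," *IEEE Trans. Automatic Control*, vol. 64, 2019.

[10] A. Alacaoglu, O. Fercoq, and V. Cevher, "On the convergence of stochastic primal-dual hybrid gradient," *SIAM J. Optim.*, vol. 32, 2022.

[11] N. Bastianello, R. Carli, L. Schenato, and M. Todescato, "Asynchronous distributed optimization over lossy networks via relaxed ADMM: stability and linear convergence," *IEEE Trans. Automatic Control*, vol. 66, 2021.

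[12] F. Iutzeler, P. Bianchi, P. Ciblat, and W. Hachem, "Explicit convergence rate of a distributed alternating direction method of multipliers," *IEEE Trans. Automatic Control*, vol. 61, 2016.

[13] G. França and J. Bento, "How is distributed ADMM affected by network topology?" arXiv:1710.00889, 2017.

[14] D. Cortild, C. Cartis, and J. Peypouquet, "Stochastic Krasnoselskii-Mann iterations: convergence without uniformly bounded variance," arXiv:2604.22581, 2026.

[15] A. Haraux, "Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps," *Portugaliae Math.*, vol. 46, 1989.

[16] D. Wei, "Diffusion and mixing in fluid flow via the resolvent estimate," *Sci. China Math.*, vol. 64, 2021.

[17] B. C. Vũ, "A splitting algorithm for dual monotone inclusions involving cocoercive operators," *Adv. Comput. Math.*, vol. 38, 2013.

[18] L. Condat, "A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms," *J. Optim. Theory Appl.*, vol. 158, 2013.

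[19] K. Ammari, A. Henrot, and M. Tucsnak, "Asymptotic behaviour of the solutions and optimal location of the actuator for the pointwise stabilization of a string," *Asymptotic Analysis*, vol. 28, 2001.
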